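# Samples, gradients, memory: A nearly sharp trade-off for one-pass strongly convex optimization with Lipschitz dependence on the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous stochastic gradient method (CSG) recycles stored gradients. If the distribution is unknown, it can weight them with the help of additional samples at which no gradient is evaluated. We determine how much any method can gain from these resources. We consider strongly convex expected-value problems of fixed dimension whose sample gradient is Lipschitz in the design and in a parameter from $[0,1]^d$. A one-pass method reads $N$ independent samples of an unknown distribution, evaluates $n\le N$ gradients, and keeps $S\gtrsim\log N$ bits between samples. Up to powers of $\ln(eN/n)$, the minimax root mean square error is
$$N^{-1/2}+n^{-1/2}\min\{n,\,SN/n\}^{-1/d}$$
in every dimension $d$. The lower bound holds for arbitrary nonlinear methods with adaptively chosen evaluation points. If $d\ge3$ and gradients are evaluated only at the current sample, knowing the distribution removes only the first term in the worst case. For $N=n$ and $S\le n$, the optimal error is then $n^{-1/2}S^{-1/d}$ up to constant factors.

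## 1. Introduction

Many problems in engineering and machine learning have the form
$$\min_{\theta\in\mathcal P}\ J(\theta):=\int_{\mathcal X}j(\theta,x)\,\mu(\mathrm dx),\tag{1.1}$$
where the probability measure $\mu$ is accessed through samples. The stochastic gradient method (SG) [21] discards each gradient after one use. On strongly convex problems, its error after $n$ evaluations is of order $n^{-1/2}$. For finite sums, the stochastic average gradient method (SAG) [22] converges faster by keeping a table of gradients.

The continuous stochastic gradient method (CSG) [17] carries this idea over to continuous distributions. It stores all past gradients and combines them with nearest neighbor integration weights. Pflug, Grieshammer, Uihlein and Stingl [18] extended CSG to unknown $\mu$. Their *inexact hybrid* weights use $n^\beta$ cheap samples to weight $n$ expensive gradients, and their experiments improve as $\beta$ grows. Further theory and conjectured rates appear in [8].

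For known $\mu$ and unlimited storage, the possible gain is understood. Geiersbach, Pflug and Uihlein [6] proved that CARGO, an unbiased modification of CSG, attains the minimax rate $n^{-1/2-1/d}$, where $d$ is the dimension of the parameter. This is Bakhvalov's rate for randomized integration [1], which nearest neighbor control variates also attain [13]. A least-squares variant of gradient reuse is studied in [15].

Storage, however, is a principal cost of these methods. It led the authors of [19] to discard all but a fixed number of gradients. This raises two questions. Is the growing table necessary, or could a better method achieve the same accuracy without it? And what are the cheap samples of [18] worth to a method that cannot store much?

We answer both questions for strongly convex problems with Lipschitz sample gradients on $\mathcal X=[0,1]^d$. For a one-pass method with $N$ samples, $n\le N$ evaluations and $S\gtrsim\log N$ bits of memory, put
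$$\varepsilon:=n^{-1/2}\min\{n,\,SN/n\}^{-1/d},\qquad\lambda:=\ln(eN/n).\tag{1.2}$$
Theorem 4.10 shows the following, up to powers of $\lambda$.

* If $\mu$ is unknown, the optimal error is $N^{-1/2}+\varepsilon$ for every $d\ge1$.
* If $\mu$ is known, $d\ge3$, and gradients are evaluated only at the current sample, the optimal worst-case error is $\varepsilon$.

Memory and cheap samples therefore enter $\varepsilon$ only through their product. In both settings, the rate $n^{-1/2-1/d}$ requires $SN\gtrsim n^2$, up to logarithms.

The closest memory lower bounds are those of Raz and Zhan [20] and Dinur [5], who consider computing a Boolean function from randomly presented input bits, and those of [4] for distribution testing. The memory bounds for regression and convex optimization in [14, 23] are driven by a large number of unknowns. Our lower bounds already hold for a quadratic in one variable.

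Our main tool, Lemma 4.5, is a variance analogue of the communication bound for correlation estimation of Hadar, Liu, Polyanskiy and Shayevitz [10]. It uses the conditioning of [2] and the idea of an anchor symbol [3], and it permits strongly dependent inputs and adaptive queries. For known $\mu$ we apply it on a whole range of spatial scales, within a van Trees type argument [7]. The upper bound combines the multilevel idea [11] with a depth-first sweep through $\mathcal X$.

Section 2 defines the problems and methods. Section 3 presents the algorithm, and Section 4 proves the upper and lower bounds. Section 5 draws consequences for existing methods.

## 2. Problem setting and definitions

Let $\mathcal X=[0,1]^d$, and let $\mathcal P$ be the closed Euclidean unit ball in $\mathbb R^{d_{\rm des}}$. We write $\mu(f):=\int f\,\mathrm d\mu$. A *cube of level $\ell$* is one of the $2^{d\ell}$ dyadic cubes of side $2^{-\ell}$. Boundaries are assigned so that these cubes form nested partitions of $\mathcal X$.

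**Assumption 2.1 (Regularity).** The measure $\mu$ is a Borel probability measure on $\mathcal X$. The gradient $\boldsymbol\delta:=\nabla_\theta j$ satisfies
$$|\boldsymbol\delta(\theta,x)|\le2,\qquad|\boldsymbol\delta(\theta,x)-\boldsymbol\delta(\theta',x')|\le|\theta-\theta'|+|x-x'|.$$
The function $J$ is $\nu$-strongly convex for a fixed $\nu\in(0,1)$. Its minimizer on $\mathcal P$ is $\theta^*$.

Constants $c,C>0$ depend only on $d$, $d_{\rm des}$ and $\nu$, and may change from line to line.

**Definition 2.2 (Method).** An *$(n,N,S)$-method* has a state in $\{0,1\}^S$ and a random seed that it can always read. Let $X_1,\dots,X_N$ be independent with law $\mu$, and independent of the seed.

In round $t$, the method receives $t$, its state and $X_t$. It may perform any measurable computation, including adaptive evaluations of $(j,\boldsymbol\delta)$ at points $(\theta,x)$ of its choice. It then writes a new state. Every run uses at most $n$ evaluations. The output $\hat\theta$ is a function of the last state and the seed.

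The method is *passive* if every evaluation in round $t$ has $x=X_t$.

Only the memory carried between rounds is restricted. A passive method may look at $X_t$ before deciding whether to evaluate there. SG, CSG and CARGO evaluate passively.

**Definition 2.3 (Optimal errors).** The error of a method is $(\mathbb E|\hat\theta-\theta^*|^2)^{1/2}$.

* $\mathsf e(n,N,S)$ is the infimum, over all methods, of the worst-case error over all pairs $(j,\mu)$ satisfying Assumption 2.1.
* For fixed $\mu$, $\mathsf e_\mu(n,N,S)$ is the infimum, over passive methods that may depend on $\mu$, of the worst-case error over $j$.

**Assumption 2.4 (Resources).** We have $1\le n\le N$ and $S\ge S_0\ln(2N)$, where $S_0\ge2$ is a sufficiently large constant.

Both assumptions are in force from now on.

**Remark 2.5 (Integration as a special case).** If $f$ is $1$-Lipschitz and $|f|\le1$, then
$$j(\theta,x)=\tfrac12|\theta|^2-\theta_1f(x)\tag{2.1}$$
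satisfies Assumption 2.1, and the first coordinate of its minimizer is $\theta_1^*=\mu(f)$. An evaluation at $(\theta,x)$ is equivalent to reading $f(x)$. All our lower bounds use (2.1) with $f\in C^1$.

## 3. The algorithm

### 3.1. Calculating the search direction

Fix a design $\theta$ and put $g:=\boldsymbol\delta(\theta,\cdot)$. We approximate $\mu(g)=\nabla J(\theta)$ with budget $(n,N,S)$. If $n<4$, we return $0$. Otherwise, we set:

* $m:=\lfloor n/4\rfloor$;
* $K\ge0$, the largest integer with $2^{dK}\le\min\{N/n,m\}$;
* $\ell_0\ge0$, the largest integer with $2^{d\ell_0}\le\min\{c_1S/\lambda,\ m2^{-dK}\}$;
* $L:=\ell_0+K$ and $u:=\lfloor N2^{-dK}/3\rfloor$.

The small constant $c_1$ is fixed in Lemma 4.1, and $S_0$ is large enough that $c_1S/\lambda\ge1$. These choices give
$$2^{dL}\le m\le u,\qquad K\le C\lambda,\qquad um\ge c\max\{N,n^2\},\qquad2^{-L}m^{-1/2}\le C\lambda^{1/d}\varepsilon.\tag{3.1}$$

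The routine stores rounded gradients, called *entries*, for some cubes. For $0\le k\le K$, let $g_k(x)$ be the entry of the smallest cube that has level at most $\ell_0+k$, contains $x$ and receives an entry. Put $g_{-1}:=0$. We initialize $\hat G:=0$ and call $\mathrm{Visit}(\mathcal X)$.

**Algorithm 3.1.** $\mathrm{Visit}(R)$, for a cube $R$ of level $k\le K$.

1. Create an empty table for the cubes of level $\ell_0+k$ in $R$. If $k=0$, include all coarser cubes as well.
2. Read $u$ samples. When a table cube of level $\ell$ is hit for the first time, evaluate $g$ at that sample. Round the value to $2^{-\ell}\mathbb Z^{d_{\rm des}}$ and store it as the cube's entry.
3. If $k<K$, visit the $2^d$ children of $R$ in turn. If $k=K$, read $u$ further samples. For each sample $X\in R$ among the first $m$ of them, evaluate $g(X)$ and add $(g(X)-g_K(X))/m$ to $\hat G$.
4. Throughout step 3, including its nested calls, also add $(g_k(X)-g_{k-1}(X))/u_k$ to $\hat G$ for every sample $X\in R$. Here $u_k$ is the deterministic number of samples read in step 3.
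5. Delete the table created in step 1.

The cube $\mathcal X$ always receives an entry. All entries needed in step 4 are in memory at that time, so this step requires no evaluations. If step 3 would use more than $2m$ evaluations in total over the cubes of level $K$, we stop and return $0$.

If $\mu$ is known, we replace step 4 for $k=0$ by adding the exact value $\mu(g_0)$.

### 3.2. Updating the design

Put $q:=\sqrt{1-\nu^2}$ and $\gamma:=q^{1/3}$. Define
$$n_i:=\lfloor(1-\gamma)\gamma^in\rfloor,\qquad N_i:=\lfloor(1-\gamma)\gamma^iN\rfloor,$$
and let $i_*$ be the number of indices $i\ge0$ with $n_i\ge1$.

**Algorithm 3.2.** Start with $\theta=0$. For $i=i_*-1,\dots,0$:

1. Compute $\hat G$ at $\theta$ by Algorithm 3.1 with budget $(n_i,N_i,S)$.
2. Store $\theta-\nu\hat G$, rounded to $N^{-2}\mathbb Z^{d_{\rm des}}$. Its projection onto $\mathcal P$ is the new design.

Return the last design.

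## 4. Convergence analysis

### 4.1. Error in the search direction

**Lemma 4.1 (Error in gradient approximation).** Algorithm 3.1 is passive and respects its budget, with room to store the design. It satisfies
$$(\mathbb E|\hat G-\mu(g)|^2)^{1/2}\le C(N^{-1/2}+\lambda^{3/2}\varepsilon).$$
If $\mu$ is known and $d\ge3$, the right-hand side can be replaced by $C\lambda^{1/d}\varepsilon$.

*Proof.* We may assume $n\ge4$. There are at most $2\cdot2^{dK}$ visits, so at most $3u2^{dK}\le N$ samples are read. Step 2 uses at most one evaluation per cube of level at most $L$, hence at most $2m$ in total. Altogether, at most $4m\le n$ evaluations are used.

*Memory.* At each time, the table cubes form a subtree of the dyadic tree. This subtree is determined by the time and has at most $(K+2)2^{d\ell_0}\le Cc_1S$ nodes.

We count the possible tables as in [12]. For each node, consider the rounded value of $g$ at its center. Given this value for the parent, the Lipschitz bound leaves at most $C$ possibilities for the child. Given the value for a node, there are at most $C$ possibilities for its entry, including "empty". For small $c_1$, the tables can thus be encoded in $S/2$ bits.

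We round each round's contribution to $\hat G$ to $N^{-3}\mathbb Z^{d_{\rm des}}$. The sum, the evaluation counter and the design then take $C\ln(2N)\le S/2$ bits. This rounding costs at most $CN^{-2}\le C\varepsilon$.

*Stopping.* The number of evaluations requested in step 3 at level $K$ is a sum of independent indicators with total mean $m$. It exceeds $2m$ with probability at most $e^{-m/3}\le C\varepsilon^2$. We may therefore ignore the stopping rule.

*Approximation.* The expected total mass of the cubes of level $\ell$ that receive no entry is
$$\sum_Q\mu(Q)(1-\mu(Q))^u\le2^{d\ell}/u.$$
An entry of level $\ell$ is within $C2^{-\ell}$ of $g$ throughout its cube. If $g_k(x)$ comes from level $\ell-1<\ell_0+k$, the level-$\ell$ cube containing $x$ is empty. Hence
$$\mathbb E\|g-g_k\|_{L^2(\mu)}^2\le C\Big(4^{-\ell_0-k}+\frac1u\sum_{\ell=1}^{\ell_0+k}2^{(d-2)\ell}\Big)\le C\Big(4^{-\ell_0-k}+\frac{v_d}u\Big).$$
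Here $v_1=1$ and $v_2=L$. For $d\ge3$ we can take $v_d=0$, because $2^{dL}\le u$.

*Sampling error.* The additions to $\hat G$ estimate the terms of
$$\mu(g)=\sum_{k=0}^K\mu(g_k-g_{k-1})+\mu(g-g_K).$$
For each term, different cubes $R$ use disjoint time windows, and the integrand on $R$ is fixed before its window begins. The centered summands are therefore martingale differences.

The $k$-th term thus has mean square error at most $\mathbb E\|g_k-g_{k-1}\|^2_{L^2(\mu)}/u_k$, where $u_k\ge u2^{d(K-k)}$. The last term has mean square error at most $\mathbb E\|g-g_K\|^2_{L^2(\mu)}/m$. By the triangle inequality, the total error is at most
$$C\Big(N^{-1/2}+2^{-L}u^{-1/2}\sum_{i=0}^{K-1}2^{(1-d/2)i}+2^{-L}m^{-1/2}+\sqrt{\frac{v_d}{um}}\Big).$$
The first term comes from $k=0$ and is absent if $\mu$ is known. We bound the others by (3.1).

* For $d\ge3$, their sum is at most $C\lambda^{1/d}\varepsilon$.
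* For $d=1$, the second and fourth terms are at most $CN^{-1/2}$, and the third is at most $C\lambda\varepsilon$.
* For $d=2$, the second and third terms are at most $C\lambda^{3/2}\varepsilon$. The fourth is at most $C\sqrt{\ln n}/n$. This is bounded by $CN^{-1/2}$ if $N\le n^{3/2}$, and by $C\lambda^{1/2}\varepsilon$ otherwise. ∎

**Corollary 4.2 (Error in the design).** Algorithm 3.2 is a passive $(n,N,S)$-method, and its error satisfies the bounds of Lemma 4.1.

*Proof.* The stage budgets sum to at most $n$ and $N$. Let $\mathcal E$ be the bound of Lemma 4.1 for $(n,N,S)$. Since $N_i/n_i$ is within a factor $2$ of $N/n$, the gradient error in stage $i$, conditional on the past, is at most $C\gamma^{-3i/2}\mathcal E$.

The gradient $\nabla J$ is $1$-Lipschitz and $\nu$-strongly monotone. The exact projected step is therefore a $q$-contraction with fixed point $\theta^*$. The final error is at most
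$$q^{i_*}+C\sum_{i\ge0}q^i\big(\gamma^{-3i/2}\mathcal E+N^{-2}\big)\le C\mathcal E,$$
because $q\gamma^{-3/2}=q^{1/2}<1$ and $q^{i_*}=\gamma^{3i_*}\le Cn^{-3}$. ∎

### 4.2. Correlations under bounded memory

We now fix a method. We also fix its seed, since all estimates in this subsection can be averaged over it. Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathrm{KL}$ use natural logarithms.

Let $T$ be the smallest power of $2^d$ with $T\ge64N$. We deliver the samples at the jump times of a rate-one Poisson process on $[0,T]$. The method is given a round counter and halts after $N$ samples. If fewer arrive, it outputs $0$. By Chebyshev's inequality, this happens with probability at most $4/T\le1/16$.

The extended state $W_t$ takes at most $(N+1)2^S\le e^{2S}$ values. If the original method has error at most $\eta/4$ on problem (2.1), then in the Poisson experiment
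$$\mathbb P\big(|\hat\theta_1-\mu(f)|\ge\eta\big)\le1/8.\tag{4.1}$$

**Definition 4.3 (Cellwise random problem).** Let $Q_1,\dots,Q_M$ be the cubes of one level, where $M\le T$. Let $A=(A_1,\dots,A_M)$ consist of independent random vectors. A function or measure depending on $A$ is *local* if its restriction to each $Q_i$ depends only on $A_i$. A *cellwise random problem* is (2.1) with local $f_A$ and local $\mu_A$ such that $\mu_A(Q_i)=1/M$ for all $i$.

Given $A$, the arrival times and samples form a Poisson process $\mathcal N$ with intensity $\mathrm dt\,\mu_A(\mathrm dx)$. Let $\widetilde{\mathcal N}$ be the compensated process. Fix a function $F=F(W_T,A)$ with $|F|\le1$. For predictable $H(t,x)$, put
$$\Gamma(H):=\mathbb E\Big[F\int H\,\mathrm d\widetilde{\mathcal N}\Big],\qquad\|H\|_p^p:=\frac1T\,\mathbb E\int|H|^p\,\mathrm dt\,\mathrm d\mu_A.$$
The Itô isometry gives
$$|\Gamma(H)|\le\sqrt T\,\|H\|_2.\tag{4.2}$$
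We improve this bound for integrands that a small memory cannot track.

**Lemma 4.4 (Histories of cells).** Suppose that, for $x\in Q_i$, the value $H(t,x)$ depends only on $t$, $x$, $A$ and the restriction $U_i$ of $\mathcal N$ to $[0,t)\times Q_i$. If $\mathbb E[H(t,x)\mid A]=0$, then
$$|\Gamma(H)|\le2\sqrt{TS/M}\,\|H\|_\infty.$$

*Proof.* Condition on $A$. Then $W_t$ is a finite Markov chain, which jumps from $w$ to some state $\sigma(w,x)$ when the sample $x$ arrives. Let $V_t(w)$ be the expectation of $F$ for the chain started in $w$ at time $t$. The backward equation gives
$$F-\mathbb EF=\int\Phi\,\mathrm d\widetilde{\mathcal N},\qquad\Phi(t,x):=V_t(\sigma(W_{t-},x))-V_t(W_{t-}).$$
By the Itô isometry, $\mathbb E\int\Phi^2\,\mathrm dt\,\mathrm d\mu_A\le1$ and
$$\Gamma(H)=\mathbb E\int\Phi(t,x)\,\mathbb E[H(t,x)\mid W_{t-}]\,\mathrm dt\,\mathrm d\mu_A.$$
For $x\in Q_i$, Pinsker's inequality gives
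$$\mathbb E\big(\mathbb E[H(t,x)\mid W_{t-}]\big)^2\le2\|H\|_\infty^2\,\mathsf I(W_{t-};U_i).$$
The $U_i$ are independent, so $\sum_i\mathsf I(W_{t-};U_i)\le\mathsf H(W_{t-})\le2S$. The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma is the central estimate, and it is stated independently of the preceding setting. In its application, $O_i$ is what the method sees of cell $i$ during a block of time, and $\mathcal I$ is the set of cells it queries.

**Lemma 4.5 (One block).** Let $(A_i,O_i)$, $1\le i\le M$, be independent pairs with values in standard Borel spaces. Suppose that a point $\emptyset$ and a set $\mathcal S\not\ni\emptyset$ satisfy
$$\mathbb P(O_i=\emptyset\mid A_i)=\mathbb P(O_i\in\mathcal S\mid A_i)=1/e.$$
Let $\zeta_i=\zeta_i(A_i,O_i)$ vanish unless $O_i\in\mathcal S$, and suppose that $|\zeta_i|\le1$ and $\mathbb E[\zeta_i\mid O_i]=0$. Put
$$Z_i:=e\big(\zeta_i-\bar\zeta_i1_{\{O_i=\emptyset\}}\big),\qquad\bar\zeta_i:=e\,\mathbb E[\zeta_i\mid A_i].$$
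Let $\Pi$ be a finite-valued random variable that determines a set $\mathcal I=\mathcal I(\Pi)\subset\{1,\dots,M\}$. Assume that, for nonnegative measurable functions $u_\pi$ and $v_\pi$,
$$\mathbb P(\Pi=\pi\mid A,O)=u_\pi(A)\,v_\pi(A_{\mathcal I(\pi)},O).\tag{4.3}$$
Then, with an absolute constant $C$,
$$\mathbb E\Big(\mathbb E\Big[\sum_iZ_i\Bigm|\Pi,A\Big]\Big)^2\le C\big(\mathsf H(\Pi)+\mathbb E|\mathcal I|\big).$$

*Proof.* Let $P_i$ be the law of $(A_i,O_i)$, and put $R_i:=(\Pi,A_{\mathcal I},A_{>i},O_{<i})$. On $\{i\notin\mathcal I\}$, the conditional law of $(A_i,O_i)$ given $R_i$ has a density $r_i$ with respect to $P_i$.

*Step 1: Reduction to one cell.* Condition on $R_i$, with $i\notin\mathcal I$. By (4.3), the law of the remaining variables is proportional to
$$u_\Pi(A)\,v_\Pi(A_{\mathcal I},O)\prod_{k<i,\ k\notin\mathcal I}\mathbb P(\mathrm dA_k\mid O_k)\ \ P_i(\mathrm dA_i,\mathrm dO_i)\ \prod_{k>i}\mathbb P(\mathrm dO_k\mid A_k).$$
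Therefore
$$O_i\perp A_{<i}\ \text{ given }(R_i,A_i),\qquad A_i\perp O_{>i}\ \text{ given }(R_i,O_i).\tag{4.4}$$

Let $\xi_i$ be any bounded function of $(R_i,A_i,O_i)$ that vanishes on $\{i\in\mathcal I\}$ and satisfies
$$\mathbb E[\xi_i\mid R_i,A_i]=\mathbb E[\xi_i\mid R_i,O_i]=0.\tag{4.5}$$
By (4.4), we have $\mathbb E[\xi_i\mid\Pi,A,O_{<i}]=0$ and $\mathbb E[\xi_i\mid R_i,O]=0$. The first identity makes $\xi_i$ orthogonal to $Z_k$ and $\xi_k$ for $k<i$. The second makes it orthogonal to $Z_k$ for $k>i$.

The $Z_i$ are independent and centered. Hence the differences $Z_i-\xi_i$ are pairwise orthogonal. Since also $\mathbb E[\xi_i\mid\Pi,A]=0$, we obtain
$$\mathbb E\Big(\mathbb E\Big[\sum_iZ_i\Bigm|\Pi,A\Big]\Big)^2\le\sum_i\mathbb E(Z_i-\xi_i)^2.\tag{4.6}$$
The events $\{i\in\mathcal I\}$ contribute at most $e^2\,\mathbb E|\mathcal I|$ to this sum.

*Step 2: Construction of $\xi_i$.* Fix $R_i$ with $i\notin\mathcal I$, and write $P,r,Z,\zeta$ for $P_i,r_i,Z_i,\zeta_i$. Draw $(a,o)$ from $P$ conditioned on $O_i\in\mathcal S$. Let $a'$ be a conditionally independent copy of $a$ given $o$. For bounded $\phi$, put
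$$\square\phi:=\phi(a,o)-\phi(a,\emptyset)-\phi(a',o)+\phi(a',\emptyset).$$
Since $\mathbb E[\zeta(a,o)\mid a',o]=0$, we have $\mathbb E_P[Z\phi]=\mathbb E[\zeta(a,o)\,\square\phi]$.

Each of the four points in $\square\phi$ has a law bounded by $eP$. Let $\mathcal G$ be the event that $r\ge1/2$ at all four. There is then a function $\tilde Z$ with $|\tilde Z|\le4e$ such that
$$\mathbb E_P[\tilde Z\phi]=\mathbb E[\zeta(a,o)1_{\mathcal G}\,\square\phi]\quad\text{for all bounded }\phi.$$
It can be chosen jointly measurable with $R_i$, and it vanishes on $\{r<1/2\}$. Moreover,
$$\mathbb E_P|Z-\tilde Z|\le4\,\mathbb P(\mathcal G^c)\le16e\,P(r<1/2).$$
Set $\xi_i:=\tilde Z/r$ on $\{r\ge1/2\}$ and $\xi_i:=0$ elsewhere. This satisfies (4.5), because $\square\phi=0$ whenever $\phi$ depends on only one argument.

Put $D:=\mathbb E_P(\sqrt r-1)^2$. We have
$$P(r<1/2)\le12D,\qquad r\le2+2(\sqrt r-1)^2,\qquad\frac{(r-1)^2}r\le6(\sqrt r-1)^2\ \text{ for }r\ge\tfrac12.$$
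Since $Z$ and $\tilde Z$ are bounded, it follows that
$$\mathbb E[(Z_i-\xi_i)^2\mid R_i]\le2\,\mathbb E_P[r(Z-\tilde Z)^2]+2\,\mathbb E_P\Big[\tilde Z^2\frac{(r-1)^2}r1_{\{r\ge1/2\}}\Big]\le CD.\tag{4.7}$$

*Step 3: Summing over the cells.* Put $s:=\sqrt r$ and
$$V_A:=\mathbb E_P\operatorname{Var}_P(s\mid A_i),\qquad V_O:=\mathbb E_P\operatorname{Var}_P(s\mid O_i),\qquad s_0:=\mathbb E_P[s\mid O_i=\emptyset].$$
Under $P$, the event $\{O_i=\emptyset\}$ is independent of $A_i$. Hence
$$\mathbb E_P\big(\mathbb E_P[s\mid A_i]-s_0\big)^2=e\,\mathbb E_P\Big[\big(\mathbb E_P[s\mid A_i]-s_0\big)^21_{\{O_i=\emptyset\}}\Big]\le2e(V_A+V_O).$$
As $\mathbb E_Ps^2=1$, this gives $D\le2\operatorname{Var}_Ps\le C(V_A+V_O)$.

Every nonnegative $s$ satisfies $\operatorname{Var}s\le\mathbb E[s^2\ln(s^2/\mathbb Es^2)]$. Indeed, if $\mathbb Es^2=1$, Jensen's inequality bounds the right-hand side from below by $-2\ln\mathbb Es\ge1-(\mathbb Es)^2$.

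We apply this conditionally on $A_i$ and on $O_i$, and then use (4.4). Writing $\mathcal L$ for conditional laws, we find that $V_A$ and $V_O$ are bounded by the conditional expectations, given $R_i$, of
$$\mathrm{KL}\big(\mathcal L(O_i\mid\Pi,A,O_{<i})\,\big\|\,\mathcal L(O_i\mid A_i)\big)\quad\text{and}\quad\mathrm{KL}\big(\mathcal L(A_i\mid\Pi,O,A_{\mathcal I},A_{>i})\,\big\|\,\mathcal L(A_i\mid O_i)\big),$$
respectively.

Sum over $i\notin\mathcal I$ and take expectations. By the chain rule, the first sum is at most $\mathsf I(\Pi;O\mid A)$. For the second, fix $\Pi$, reveal $A_{\mathcal I}$ first, and then reveal the other coordinates in decreasing order. The chain rule bounds this sum by $\mathsf I(\Pi;A\mid O)$. Both are at most $\mathsf H(\Pi)$, so the claim follows from (4.6) and (4.7). ∎

**Theorem 4.6 (Hidden statistics).** Consider a cellwise random problem and a bounded local function $z=z_A(x)$. Given $A$, let $X\sim\mu_A$.

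(a) If $\mathbb E[z_A(X)\mid X]=0$, then $|\Gamma(z)|\le C\sqrt{TS/M+n\lambda}\ \|z\|_\infty$.

(b) If the method is passive and $\mathbb E[z_A(X)\mid X,f_A(X)]=0$, then $|\Gamma(z)|\le C\sqrt{TS/M}\ \|z\|_\infty$.

*Proof.* Assume $|z|\le1$. Divide $(0,T]$ into $T/M$ blocks of length $M$.

In a block $B=(t_0,t_0+M]$, let $n_i(t)$ count the points in $(t_0,t]\times Q_i$, and let $Y_i$ be the location of the first one. With $\tau:=(t-t_0)/M$ and $\bar z_i:=M\int_{Q_i}z\,\mathrm d\mu_A$, define
$$E_i(t):=e^\tau1_{\{n_i(t)=0\}},\qquad Z_i(t):=e^\tau\big(z(Y_i)1_{\{n_i(t)=1\}}-\tau\bar z_i1_{\{n_i(t)=0\}}\big).$$
Comparing the jumps, and the derivatives between jumps, shows that
$$\mathrm dE_i=-\int_{Q_i}E_i(t-)\,\widetilde{\mathcal N}(\mathrm dt,\mathrm dx),\qquad\mathrm dZ_i=\int_{Q_i}\big(z(x)E_i(t-)-Z_i(t-)\big)\,\widetilde{\mathcal N}(\mathrm dt,\mathrm dx).\tag{4.8}$$
Given $A$ and the past before $B$, these are martingales with means $1$ and $0$.

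Put $Z^B:=\sum_iZ_i(t_0+M)$. For $t\in B$ and $x\in Q_i$, put $H(t,x):=z(x)(E_i(t-)-1)-Z_i(t-)$. Then
$$\Gamma(z)=\sum_B\mathbb E[FZ^B]-\Gamma(H).$$
Lemma 4.4 applies to $H$, with $|H|\le2e$.

Let $\Delta_B$ be the increment over $B$ of the martingale $\mathbb E[F\mid A,\mathcal N|_{[0,t]}]$. Then $\sum_B\mathbb E\Delta_B^2\le1$ and $\mathbb E[FZ^B]=\mathbb E[\Delta_BZ^B]$. By the Markov property, $\Delta_B$ is a function of $(W_{t_0},W_{t_0+M},A)$. For any variables $\Pi_B$ that determine these two states, we therefore have
$$\Big|\sum_B\mathbb E[FZ^B]\Big|^2\le\sum_B\mathbb E\big(\mathbb E[Z^B\mid\Pi_B,A]\big)^2.\tag{4.9}$$

We apply Lemma 4.5 with $\Pi_B:=(W_{t_0},W_{t_0+M},\mathcal I_B)$ and the following choices.

* In case (a), $O_i$ lists the points of $\mathcal N$ in $B\times Q_i$. The set $\mathcal I_B$ consists of the cells in which the method evaluates during $B$.
* In case (b), $O_i$ lists these points together with their values of $f_A$. The set $\mathcal I_B$ is empty.

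Let $\emptyset$ be the empty list and $\mathcal S$ the set of one-point lists. Put $\zeta_i:=z(Y_i)1_{\{O_i\in\mathcal S\}}$. The number of points in $B\times Q_i$ is Poisson with mean $1$, independently of $A$, and the hypothesis on $z$ gives $\mathbb E[\zeta_i\mid O_i]=0$. The variables $Z_i$ of Lemma 4.5 are exactly $Z_i(t_0+M)$.

To verify (4.3), let $\pi=(w,w',\mathcal J)$ and $u_\pi(A):=\mathbb P(W_{t_0}=w\mid A)$. Let $v_\pi$ be the indicator that the run through $B$ from $w$ ends in $w'$ and has $\mathcal I_B=\mathcal J$. In case (a), this event depends on $A$ only through $A_{\mathcal J}$. In case (b), passivity makes it a function of $O$ alone. Finally, $W_{t_0}$ and $O$ are independent given $A$.

Put $q_B:=\mathbb E|\mathcal I_B|$. Subadditivity and concavity of entropy give
$$\mathsf H(\Pi_B)\le4S+q_B\ln(eM/q_B).$$
In case (b), $q_B=0$. In case (a), $\sum_Bq_B\le n$, so concavity gives
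$$\sum_Bq_B\ln(eM/q_B)\le n\ln(eT/n)\le Cn\lambda.$$
Inserting Lemma 4.5 into (4.9) proves both claims. ∎

**Corollary 4.7 (Unbounded integrands).** Put $\kappa:=S/M$ in the situations of Lemma 4.4 and Theorem 4.6(b), and $\kappa:=S/M+n\lambda/T$ in that of Theorem 4.6(a). Without the boundedness assumption, the respective integrand $H$ satisfies
$$|\Gamma(H)|\le C\sqrt T\,\kappa^{1/2-1/p}\,\|H\|_p\qquad(2\le p<\infty),$$
with $C$ independent of $p$.

*Proof.* Let $\|H\|_p=1$ and $y:=\kappa^{-1/p}$. Subtract from $H1_{\{|H|\le y\}}$ its conditional expectation, with the conditioning used in the respective hypothesis. The result satisfies that hypothesis and is bounded by $2y$. The remainder has $L^2$-norm at most $\|H1_{\{|H|>y\}}\|_2\le y^{1-p/2}$. Apply the bounded estimate to the first part and (4.2) to the remainder. ∎

### 4.3. Lower bounds

In the next two results, we assume $SN/n\le n$. We now let $\ell_0$ denote the smallest integer with $2^{d\ell_0}\ge SN/n$. Then
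$$2^{d\ell_0}\le T,\qquad n^{-1/2}2^{-\ell_0}\ge\varepsilon/2.$$

**Theorem 4.8 (Unknown measure).** If $SN/n\le n$, then $\mathsf e(n,N,S)\ge c\lambda^{-1/2}\varepsilon$.

*Proof.* Let
$$\psi(x):=\sin(2\pi x_1)\prod_{k=1}^d\sin^2(\pi x_k).$$
Take the cubes $Q_i$ of level $\ell_0$ and independent uniform signs $A_i$. Put $\psi_A(x):=A_i\psi(2^{\ell_0}x)$ on $Q_i$. For $0\le s\le1/2$, define
$$f_A:=c_02^{-\ell_0}\psi_A,\qquad\mu_{A,s}(\mathrm dx):=(1+s\psi_A(x))\,\mathrm dx.$$
For small $c_0$, this is an admissible cellwise random problem, because $\psi_A$ has integral zero on every $Q_i$. Its solution is $\mu_{A,s}(f_A)=c_2s2^{-\ell_0}$, where $c_2:=c_0\int_{\mathcal X}\psi^2\,\mathrm dx$.

Fix $s_*\le1/2$. Put $\eta:=c_2s_*2^{-\ell_0}/2$ and $F:=1_{\{\hat\theta_1>\eta\}}$. If the worst-case error is at most $\eta/4$, then (4.1) gives
$$\mathbb E_{s_*}F-\mathbb E_0F\ge3/4.\tag{4.10}$$

Given $A$, the likelihood ratio of $\mathcal N$ against the case $s=0$ is the product of $1+s\psi_A$ over its points. Differentiating it yields
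$$\frac{\mathrm d}{\mathrm ds}\mathbb E_sF=\Gamma(z),\qquad z:=\frac{\psi_A}{1+s\psi_A},$$
where we used $\mu_{A,s}(z)=0$.

The marginal law of $X$ is uniform, so $\mathbb E[z(X)\mid X=x]=\mathbb E\psi_A(x)=0$. Moreover, $|z|\le2$ and $TS2^{-d\ell_0}\le Cn$. Theorem 4.6(a) bounds the derivative by $C\sqrt{n\lambda}$. This contradicts (4.10) for $s_*=c/\sqrt{n\lambda}$ with $c$ small. The worst-case error therefore exceeds $\eta/4\ge c\lambda^{-1/2}\varepsilon$. ∎

The same argument with a single cube, and with (4.2) in place of Theorem 4.6, gives the classical bound
$$\mathsf e(n,N,S)\ge cN^{-1/2}\qquad\text{for all }n,N,S.\tag{4.11}$$

If $\mu$ is known, it can no longer be perturbed. We instead show that accuracy forces the error to correlate with a statistic on the finest scale. Theorem 4.6(b) transfers this correlation to level $\ell_0$, where it is limited by Theorem 4.6(a).

**Theorem 4.9 (Known measure).** Let $d\ge3$ and let $\mu$ be uniform. If $SN/n\le n$, then $\mathsf e_\mu(n,N,S)\ge c\lambda^{-3/2}\varepsilon$.

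*Proof.* Define $L$ by $2^{dL}=T$, and put $p:=8\lambda\ge8$.

*Step 1: A random integrand.* Let $\varpi$ be the probability density proportional to $(1-t^2)^p$ on $[-1,1]$. Its score is
$$\rho(t):=-\frac{\varpi'(t)}{\varpi(t)}=\frac{2pt}{1-t^2}.$$
For $a\sim\varpi$, we have $\mathbb E\rho(a)=0$. We also have $\|\rho(a)\|_p\le2p$, because
$$\int_0^1t^p\,\mathrm dt=\int_0^1(1-t)^p\,\mathrm dt\le\int_0^1(1-t^2)^p\,\mathrm dt.$$
Integration by parts gives $\mathbb E[\phi(a)\rho(a)]=\mathbb E\phi'(a)$ for Lipschitz $\phi$.

For $\ell_0\le\ell\le L$, put $w_\ell:=(\ell-\ell_0+1)^{-2}$ and $h_\ell:=c_0w_\ell^22^{-\ell}$. Choose a $1$-periodic $C^1$ function $\chi_\ell:\mathbb R\to[0,1]$ that vanishes exactly on $\mathbb Z$. We require that it equals $1$ at distance at least $w_\ell/(32d)$ from $\mathbb Z$, and that $|\chi_\ell'|\le C/w_\ell$. Define
$$\varphi_\ell(x):=\prod_{k=\ell_0}^\ell\prod_{i=1}^d\chi_k(2^kx_i).$$
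This function is positive almost everywhere. It vanishes, together with its gradient, on the boundaries of the cubes of level $\ell$. Since $w_\ell$ decreases and $\sum_\ell w_\ell\le2$, we have
$$|\nabla\varphi_\ell|\le C2^\ell/w_\ell,\qquad\mu(\varphi_L)\ge7/8.$$

Attach an independent coefficient $a_Q\sim\varpi$ to every cube $Q$ of level $\ell_0,\dots,L$. Let $b\sim\varpi$ be one further independent variable. Write $a_\ell(x)$ for the coefficient of the level-$\ell$ cube containing $x$, and put
$$f(x):=\sum_{\ell=\ell_0}^Lh_\ell\,a_\ell(x)\,\varphi_\ell(x)+h_L\,b\,\varphi_L(x).$$
Then $f\in C^1$ and $|f|+|\nabla f|\le Cc_0\sum_\ell w_\ell\le1$ for small $c_0$.

Suppose that a passive method has worst-case error at most $\eta/4$. Let $F$ be $(\hat\theta_1-\mu(f))/\eta$, clipped to $[-1,1]$.

For each level $\ell$, conditioning on $b$ and on the coefficients of lower levels gives a cellwise random problem. The vector $A_i$ collects the coefficients of $Q_i$ and its subcubes. We apply Corollary 4.7 under this conditioning and then average.

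*Step 2: Passing between scales.* Define, almost everywhere,
$$s_\ell(x):=\frac{\varphi_L(x)}{\varphi_\ell(x)}\,\frac{\rho(a_\ell(x))}{h_\ell},\qquad\text{so that }\ \|s_\ell\|_p\le\frac{2p}{h_\ell}.$$
Work under the conditioning for level $\ell<L$. For $k\in\{\ell,\ell+1\}$ and every bounded $\phi\in C^1$ with bounded derivative, integration by parts in $a_k(x)$ gives
$$\mathbb E[\phi(f(x))\,s_k(x)]=\varphi_L(x)\,\mathbb E\phi'(f(x)).$$
The right-hand side does not depend on $k$. Hence $s_{\ell+1}-s_\ell$ has conditional mean zero given $(X,f(X))$, as Theorem 4.6(b) requires.

Put $\kappa_\ell:=S2^{-d\ell}\le(n/N)2^{-d(\ell-\ell_0)}$. We have $(N/n)^{1/p}\le e$ and $d(1/2-1/p)\ge9/8$. Therefore
$$\sqrt T\,\kappa_\ell^{1/2-1/p}\le C\sqrt n\,2^{-\frac98(\ell-\ell_0)}.\tag{4.12}$$
Since $h_\ell\le32h_{\ell+1}$, Corollary 4.7 gives
$$|\Gamma(s_{\ell+1}-s_\ell)|\le C\lambda\sqrt n\,2^{\ell_0}(\ell-\ell_0+1)^4\,2^{-(\ell-\ell_0)/8}.$$

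The function $s_{\ell_0}$ has conditional mean zero given $X$. The version of Corollary 4.7 for Theorem 4.6(a), with $\kappa\le2\lambda n/N$, gives $|\Gamma(s_{\ell_0})|\le C\lambda^{3/2}\sqrt n\,2^{\ell_0}$. Summing over the levels, we obtain
$$|\Gamma(s_L)|\le C\lambda^{3/2}\sqrt n\,2^{\ell_0}.\tag{4.13}$$

*Step 3: The finest scale.* Let $Q_1,\dots,Q_T$ be the cubes of level $L$, with coefficients $\alpha_i:=a_{Q_i}$. Put $m_i:=\int_{Q_i}\varphi_L\,\mathrm dx$. At this level, $(0,T]$ is a single block. Let $E_i$ be as in (4.8), so that $E_i(T)$ equals $e$ if $Q_i$ receives no sample and $0$ otherwise.

If $Q_i$ receives no sample, the output of a passive method does not depend on $\alpha_i$. On the other hand, $\partial\mu(f)/\partial\alpha_i=h_Lm_i$. With $\mathcal G:=\{|\hat\theta_1-\mu(f)|<\eta\}$, integration by parts gives
$$\mathbb E\Big[F\sum_i\rho(\alpha_i)E_i(T)\Big]=-\frac{h_L}\eta\,\mathbb E\Big[1_{\mathcal G}\sum_im_iE_i(T)\Big].$$
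The sum on the right is at most $e$ and has mean at least $7/8$. By (4.1), the expectation on the right is at least $7/8-e/8>1/2$.

By (4.8),
$$\sum_i\rho(\alpha_i)E_i(T)=\sum_i\rho(\alpha_i)-h_L\int s_L\,\mathrm d\widetilde{\mathcal N}-\int H\,\mathrm d\widetilde{\mathcal N},$$
where $H(t,x):=\rho(\alpha_i)(E_i(t-)-1)$ for $x\in Q_i$. The version of Corollary 4.7 for Lemma 4.4 gives $|\Gamma(H)|\le Cp\sqrt T\kappa_L^{1/2-1/p}$.

Replacing $b$ by $b+t$ and every $\alpha_i$ by $\alpha_i-t$ leaves $f$ unchanged. Differentiating the correspondingly shifted joint density at $t=0$ gives
$$\Big|\mathbb E\Big[F\sum_i\rho(\alpha_i)\Big]\Big|=|\mathbb E[F\rho(b)]|\le2p.$$
Since $1\le S\le T$, we have $\sqrt T\kappa_L^{1/2-1/p}\ge1$. Combining these estimates with (4.12) and (4.13) yields
$$\frac1{2\eta}\le|\Gamma(s_L)|+\frac{Cp}{h_L}\sqrt T\,\kappa_L^{1/2-1/p}\le C\lambda^{3/2}\sqrt n\,2^{\ell_0}.$$
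Thus $\eta\ge c\lambda^{-3/2}\varepsilon$. ∎

It remains to treat large memory, for which we use Bakhvalov's theorem [1]; see also [16]. It states that every randomized algorithm using at most $n$ adaptively chosen function values has root mean square error at least $cn^{-1/2-1/d}$ for $\int_{[0,1]^d}f\,\mathrm dx$, in the worst case over $f\in C^1$ with $|f|,|\nabla f|\le1$.

**Theorem 4.10 (Main theorem).** Let Assumptions 2.1 and 2.4 hold, and let
$$\varepsilon=n^{-1/2}\min\{n,\,SN/n\}^{-1/d},\qquad\lambda=\ln(eN/n).$$

(a) *Unknown measure.* For every $d\ge1$,
$$c\big(N^{-1/2}+\lambda^{-1/2}\varepsilon\big)\le\mathsf e(n,N,S)\le C\big(N^{-1/2}+\lambda^{3/2}\varepsilon\big).$$
The upper bound is attained by a passive method.

(b) *Known measure, passive methods.* For every $d\ge3$,
$$c\lambda^{-3/2}\varepsilon\le\sup_\mu\mathsf e_\mu(n,N,S)\le C\lambda^{1/d}\varepsilon.$$
The lower bound holds for the uniform measure.

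*Proof.* The upper bounds are Corollary 4.2, and the term $N^{-1/2}$ in the lower bound is (4.11). If $SN/n\le n$, the remaining lower bounds are Theorems 4.8 and 4.9.

Otherwise, $\varepsilon=n^{-1/2-1/d}$. For uniform $\mu$, a method applied to (2.1) is a randomized integration algorithm with at most $n$ function values. Bakhvalov's theorem gives the lower bound $c\varepsilon$. ∎

## 5. Comparison with existing methods

### 5.1. Exact weights and CARGO

Let $\mu$ be known and uniform, and let $d\ge3$. Suppose that every sample may be evaluated, so that $N=n$ and $\lambda=1$. Theorem 4.10(b) gives
$$c\,n^{-1/2}S^{-1/d}\le\mathsf e_\mu(n,n,S)\le C\,n^{-1/2}S^{-1/d}\qquad\text{for }S_0\ln(2n)\le S\le n.$$
Every passive method that attains the rate $n^{-1/2-1/d}$ of [6] from $n$ samples therefore needs memory linear in $n$.

In the same setting, consider a method that keeps $k$ samples and gradients in words of $O(\log n)$ bits, as a limited-memory scheme like that of [19] might. Its worst-case error is at least $cn^{-1/2}(k\log n)^{-1/d}$. This holds whatever weights, metric, step sizes or deletion rule it uses.

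Passivity is essential here. If the uniform measure is known and evaluation points can be chosen freely, stratified sampling [9] attains the optimal integration rate with a running sum.

### 5.2. Inexact hybrid weights

Let $\mu$ be unknown. Take $N=\lfloor n^\beta\rfloor$ with $\beta\ge1$, as in [18], and $S=\lceil n^\sigma\rceil$ with $\sigma>0$. By Theorem 4.10(a), the optimal error is $n^{-r+o(1)}$, where
$$r=\min\Big\{\frac\beta2,\ \ \frac12+\frac1d,\ \ \frac12+\frac{\sigma+\beta-1}d\Big\}.$$
The three terms are the limits imposed by the samples, the evaluations and the memory. The best exponent $1/2+1/d$ is attainable if and only if
$$\beta\ge1+\frac2d\qquad\text{and}\qquad\sigma\ge2-\beta.$$
For $d\le2$, the memory term never lowers the exponent. For $d\ge3$ and $1<\beta\le1+2/d$, the cheap samples deliver their full accuracy $n^{-\beta/2+o(1)}$ exactly when $\sigma\ge(\beta-1)(d/2-1)$.

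## 6. Conclusion and Outlook

For strongly convex problems with Lipschitz sample gradients and an unknown measure, we have determined the best one-pass accuracy as a function of samples, evaluations and memory, up to powers of $\ln(eN/n)$. In dimension three and higher, the memory requirement persists for passive methods that know the measure. Reading more samples can compensate for storing less.

Several questions remain open. The logarithmic gap is not closed when $N/n$ is unbounded. For a known measure, Theorem 4.10 does not cover $d\le2$. The constants in the upper bound depend on the design dimension and the condition number, and we have not optimized this dependence. Finally, the upper bound is proved for a new algorithm, which has not been tested numerically. Whether CSG with a suitable deletion rule attains it is unknown.

## References

[1] N. S. Bakhvalov, *On the approximate calculation of multiple integrals* (1959); English translation in J. Complexity 31 (2015).

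[2] B. Barak, M. Braverman, X. Chen and A. Rao, *How to compress interactive communication*, SIAM J. Comput. 42 (2013).

[3] M. Bavarian, T. Vidick and H. Yuen, *Hardness amplification for entangled games via anchoring*, STOC 2017.

[4] I. Diakonikolas, T. Gouleakis, D. M. Kane and S. Rao, *Communication and memory efficient testing of discrete distributions*, COLT 2019.

[5] I. Dinur, *Time-space lower bounds for bounded-error computation in the random-query model*, ECCC TR23-084, 2023.

[6] C. Geiersbach, L. Pflug and A. Uihlein, *A stochastic approximation method with gradient reuse and optimal convergence rates*, arXiv:2612.30759.

[7] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli 1 (1995).

[8] M. Grieshammer, L. Pflug, M. Stingl and A. Uihlein, *The continuous stochastic gradient method*, Parts I and II, arXiv:2203.06888 and arXiv:2303.12477.

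[9] S. Haber, *A modified Monte-Carlo quadrature*, Math. Comp. 20 (1966).

[10] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, *Communication complexity of estimating correlations*, STOC 2019.

[11] S. Heinrich, *Multilevel Monte Carlo methods*, in Large-Scale Scientific Computing, Springer, 2001.

[12] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (1959).

[13] R. Leluc, F. Portier, J. Segers and A. Zhuman, *Speeding up Monte Carlo integration: control neighbors for optimal convergence*, arXiv:2305.06151.

[14] A. Marsden, V. Sharan, A. Sidford and G. Valiant, *Efficient convex optimization requires superlinear memory*, arXiv:2203.15260.

[15] F. Nobile, M. Raviola and N. Schaeffer, *Stochastic gradient with least-squares control variates*, arXiv:2507.20981.

[16] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Math. 1349, Springer, 1988.

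[17] L. Pflug, N. Bernhardt, M. Grieshammer and M. Stingl, *CSG: A new stochastic gradient method for the efficient solution of structural optimization problems with infinitely many states*, Struct. Multidiscip. Optim. 61 (2020).

[18] L. Pflug, M. Grieshammer, A. Uihlein and M. Stingl, *CSG: A stochastic gradient method for a wide class of optimization problems appearing in a machine learning or data-driven context*, arXiv:2111.07322.

[19] L. Pflug, M. Stingl and A. Uihlein, *A stochastic method of moving asymptotes for topology optimization under uncertainty*, arXiv:2410.19428.

[20] R. Raz and W. Zhan, *The random-query model and the memory-bounded coupon collector*, ITCS 2020.

[21] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist. 22 (1951).

[22] M. Schmidt, N. Le Roux and F. Bach, *Minimizing finite sums with the stochastic average gradient*, Math. Program. 162 (2017).

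[23] V. Sharan, A. Sidford and G. Valiant, *Memory-sample tradeoffs for linear regression with small error*, arXiv:1904.08544.
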